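# Near-Optimal Gradient Methods for Highly-Smooth Stochastic Bilevel Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bilevel optimization with a strongly convex, $p$th-order smooth lower level requires $\Theta(\epsilon^{-4-2/p})$ gradient samples. We determine what happens when strong convexity is removed. The target is a point with KKT residual at most $\epsilon$ and lower-level gradient at most $\delta$. Its cost is governed by a multiplier scale $W$. This scale is constant under the Polyak–Łojasiewicz (PL) condition, of order $\delta^{-(q-2)/(q-1)}$ under a Łojasiewicz inequality of order $q$, and equal to $1/\delta$ for an arbitrary nonconvex lower level.

We give a fully first-order method with dimension-free complexity $\tilde O(W^{3+2/p}\epsilon^{-4-2/p}+W^3\delta^{-1}\epsilon^{-4})$. We prove that every randomized algorithm must pay the first term (for even $q$), even when the lower level is convex and scalar. Under standard smoothness and $\delta=\epsilon$, the optimal exponent is therefore $11-5/(q-1)$, and it is $11$ for both convex and arbitrary lower levels. Under the PL condition alone, we obtain the optimal rate $\tilde O(\epsilon^{-4-2/p})$ for every $p$, which answers a question of Chen, Li, Chayti and Zhang.

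## 1 Introduction

Hyper-parameter tuning, data reweighting and meta-learning lead to the bilevel problem
$$
\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y'). \tag{1}
$$
We consider algorithms that see $f$ and $g$ only through a stochastic first-order oracle (SFO).

The dependence on accuracy is understood when $g$ is strongly convex in $y$. Kwon et al. (2023) introduced the fully first-order method F²SA. Chen et al. (2026) read it as a finite difference and obtained the rate $\tilde O(\epsilon^{-4-2/p})$ under $p$th-order smoothness in $y$. Gu et al. (2026a) and Zhang et al. (2026) proved this exponent optimal for $p=1$. Pan and Yang (2026) and Wu et al. (2026) did so for every $p$.

Strong convexity fails for unregularized or overparameterized models. Chen et al. (2026) ask whether their acceleration extends to structured nonconvex lower levels. We answer this as part of a broader question: how much does each loss of lower-level regularity cost?

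Without strong convexity the hyper-objective can be discontinuous (Chen et al., 2024). We therefore use the KKT conditions of
$$
\min_{z=(x,y)} f(z)\quad\text{s.t.}\quad c(z):=\nabla_y g(z)=0, \tag{2}
$$
with tolerance $\epsilon$ for stationarity and $\delta$ for feasibility. If the lower level satisfies a Łojasiewicz inequality of order $q$ with constant $\kappa$, put
$$
W=\min\{\kappa\,\delta^{-(q-2)/(q-1)},\ \delta^{-1}\}. \tag{3}
$$
The value $\kappa=\infty$ means that no structure is assumed. Theorems 3.1 and 4.1 give
$$
\Omega\big(W^{3+2/p}\epsilon^{-4-2/p}\big)\ \le\ \text{SFO complexity}\ \le\ \tilde O\big(W^{3+2/p}\epsilon^{-4-2/p}+W^3\delta^{-1}\epsilon^{-4}\big), \tag{4}
$$
where the lower bound is for even $q$. The two sides match when $\delta\ge(\epsilon/W)^{2/p}$. This includes every $\delta\ge\epsilon$ if $p\le2$. The lower bound is also attained for every $p$ if the lower level is PL with a fixed constant, or if $d_y$ is fixed.

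| Lower level | Reference | Complexity |
|---|---|---|
| Strongly convex | Chen et al. (2026); Pan and Yang (2026); Wu et al. (2026) | $\Theta(\epsilon^{-4-2/p})$ |
| $g+\nu f$ is PL for all small $\nu\ge0$ | Chen et al. (2024) | $\tilde O(\epsilon^{-6})$ |
| $g$ is PL | Theorems 3.2, 4.1 | $\tilde\Theta(\epsilon^{-4-2/p})$ for all $p$ |
| Łojasiewicz of even order $q$ | Theorems 3.1, 4.1 | $\tilde\Theta(\epsilon^{-11+5/(q-1)})$ for $p=1$; $\tilde\Theta(\epsilon^{-9+4/(q-1)})$ for $p=2$ |
| Convex, or arbitrary | Theorems 3.1, 4.1 | $\tilde\Theta(\epsilon^{-7-4/p})$ for $p\le4$ |

*Table 1: SFO complexity for fixed $\kappa$. The first two rows measure the hyper-gradient. The others use Definition 2.1 with $\delta=\epsilon$. Theorem 3.2 also controls the hyper-gradient in the setting of the second row.*

**Open problems.** We do not know whether the second term in (4) is necessary. It matters only for $p\ge3$ and growing $d_y$. For an arbitrary lower level with $\delta=\epsilon$ and $p>4$, we only show that the optimal exponent lies in $[7+4/p,\,8]$.

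**Notations.** Norms are Euclidean or operator norms. We write $\mathbb B(z,r)$ for a closed ball and $\Pi$ for projection. Unless stated otherwise, $O$, $\Omega$ and $\asymp$ hide constants that depend on $p,q,L,\Delta,\sigma$, but not on $\kappa,\epsilon,\delta$ or the dimensions. A tilde also hides logarithms of the accuracy and of the failure probability $\beta$.

## 2 Preliminaries

Let $A(z)=[\nabla^2_{yx}g(z),\ \nabla^2_{yy}g(z)]$ be the Jacobian of $c$. Throughout, $0<\epsilon\le\delta\le1$.

**Definition 2.1.** A point $z$ is an *$(\epsilon,\delta)$-KKT point* if $\|c(z)\|\le\delta$ and $\|\nabla f(z)+A(z)^\top w\|\le\epsilon$ for some $w\in\mathbb R^{d_y}$.

Every local solution of (2) is a limit of such points as $\epsilon,\delta\to0$, with no constraint qualification (Andreani et al., 2011). For strongly convex $g$, eliminating $w$ from the exact conditions says that the hyper-gradient vanishes.

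### 2.1 Problem Setup

**Assumption 2.1.** An SFO call at $z$ uses fresh randomness and returns unbiased estimates $\hat\nabla f(z)$ and $\hat\nabla g(z)$, each with variance at most $\sigma^2$.

**Assumption 2.2.** The initial point satisfies $\|c(z_0)\|\le\delta/4$ and $f(z_0)-\inf f\le\Delta$.

Finding such a point is a single-level task. If $g(x_0,\cdot)$ has bounded initial gap, SGD does it with $\tilde O(\delta^{-4})$ calls, and $\Delta$ is measured from the resulting point.

**Assumption 2.3.** For some $L\ge1$ and integer $p\ge1$:

1. $f$ is $L$-Lipschitz in $y$.
2. $\nabla f$, $\nabla g$ and $A$ are $L$-Lipschitz in $(x,y)$.
3. $\partial_y^p\nabla g$ is $L$-Lipschitz in $y$.

These are the smoothness conditions of Chen et al. (2026), without their high-order condition on $f$. The case $p=1$ is the standard class. The next assumption is optional.

**Assumption 2.4 (Łojasiewicz inequality).** For some $q\ge2$ and $\kappa\ge1$, and all $z=(x,y)$,
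$$
g(x,y)-\min_{y'}g(x,y')\le\kappa\max\big\{\|c(z)\|^{q/(q-1)},\ \|c(z)\|^2\big\}.
$$
We write $\kappa=\infty$ when this is not assumed.

The case $q=2$ is the PL condition. Larger $q$ allows minima as flat as $|y|^q$. Under this assumption, or under convexity, problems (1) and (2) coincide. Otherwise (2) is the usual first-order relaxation of (1).

### 2.2 Comparison to Previous Works

**PL assumption on the penalty family.** Kwon et al. (2024) and Chen et al. (2024) obtain $\tilde O(\epsilon^{-7})$ and $\tilde O(\epsilon^{-6})$. They assume an error bound or a PL inequality for $g+\nu f$, uniformly over small $\nu\ge0$. The uniform PL inequality forces $f(x,\cdot)$ to be constant on the lower-level solution set: for two solutions $y,y'$ it gives $\nu(f(x,y)-f(x,y'))=O(\nu^2)$. We place the condition on $g$ alone.

**KKT criteria.** Residuals of (2) were used by Liu et al. (2023) for convex lower levels and by Xiao et al. (2023) for PL lower levels, with exact second-order information. Gu et al. (2026b) combine this reformulation with finite differences in the strongly convex case. Lu and Mei (2024) use a value-function criterion with exact gradients, so their rates are not comparable to ours. We know of no earlier matching stochastic bounds for convex, Łojasiewicz or general lower levels under Definition 2.1.

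## 3 The Gradient Penalty Method

F²SA-$p$ differentiates the optimal value of $g+\nu f$ in $\nu$. That value need not be differentiable here, so we penalize the lower-level gradient instead.

### 3.1 Jacobian Products via Finite Difference

We use Lemma 3.1 of Chen et al. (2026). It provides coefficients $|\alpha_j|\le1$ on at most $p+1$ integer nodes such that
$$
\Big\|\frac1\nu\sum_j\alpha_j\psi(j\nu)-\psi'(0)\Big\|=O(L\nu^p)
$$
for every vector-valued $\psi$ with an $L$-Lipschitz $p$th derivative. Applying it to $\psi(t)=\nabla g(x,y+tw/R)$ gives the following estimator, as in Pan and Yang (2026) and Wu et al. (2026).

**Lemma 3.1.** For $\|w\|\le R$ and $\nu\in(0,1]$, the estimator
$$
\mathcal D(z,w)=\frac R\nu\sum_j\alpha_j\hat\nabla g(x,y+j\nu w/R)
$$
of $A(z)^\top w$ has bias $O(R\nu^p)$ and variance $O(R^2/\nu^2)$. Hence averaging gives root-mean-square error $Re$, for $e\le1$, with $O(e^{-2-2/p})$ calls.

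Products $A(z)d$ would require differences in $x$, where high-order smoothness is unavailable. The method never uses them.

We also use the standard *boosting* device (Nemirovski and Yudin, 1983). Suppose an estimator has root-mean-square error at most $e/6$. Draw $O(\log(1/\beta'))$ independent copies and select one that lies within $2e/3$ of more than half of them. By the Chebyshev and Hoeffding inequalities, its error is at most $e$ with probability $1-\beta'$.

Below, "estimate to accuracy $e$" always refers to a boosted estimate. We take $\beta'$ to be $\beta$ divided by the bound on the number of estimates, and argue on the event that all of them are accurate.

### 3.2 The Proposed Algorithm

Set
$$
R=(640L+4\Delta)W,\qquad \Lambda=L(1+R),\qquad \rho=\frac{16R}{\delta},\qquad \ell=\frac{\epsilon}{3\Lambda}. \tag{5}
$$
Each outer iteration approximately solves
$$
\min_{z\in\mathbb B(z_t,\ell)}\ \max_{\|w\|\le R}\ \mathcal L_t(z,w):=f(z)+\langle w,c(z)\rangle-\frac{\|w\|^2}{2\rho}+\Lambda\|z-z_t\|^2. \tag{6}
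$$

> **Algorithm 1.** For $t=0,1,\dots$:
>
> 1. Start from $(z^1,w^1)=(z_t,0)$. For $k=1,\dots,K$, set
> $$z^{k+1}=\Pi_{\mathbb B(z_t,\ell)}\Big[z^k-\frac{\hat\nabla f(z^k)+\mathcal D(z^k,w^k)+2\Lambda(z^k-z_t)}{(k+1)\Lambda}\Big],$$
> $$w^{k+1}=\Pi_{\mathbb B(0,R)}\Big[w^k+\frac{\rho\,\hat\nabla_yg(z^k)-w^k}{k+1}\Big].$$
> Boost $z^{K+1}$ to accuracy $\ell/8$, and call the result $z^+$.
> 2. If $\|z^+-z_t\|\le\ell/2$, return $z_t$.
> 3. Set $z_{t+1}=\mathrm{Restore}(z^+,\delta)$ if $W<1/\delta$, and $z_{t+1}=z^+$ otherwise.
>
> **Restore$(z,\delta)$.** Let $\hat c$ estimate $c$ at the current point to accuracy $\delta/32$. If $\|\hat c\|\le3\delta/4$, return $z$. Otherwise repeat $y\leftarrow y-\hat c/L$, with a new estimate after each step, until $\|\hat c\|\le\delta/8$.

The outer loop is an inexact proximal method in the style of Davis and Grimmer (2019) and Rafique et al. (2022). Alternating optimality and feasibility phases is the idea of inexact restoration (Martínez and Pilotta, 2000).

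The radius $R\asymp W$ is what links the two phases. Without structure, the constraint violation can grow by only about $\Delta/R$. With a Łojasiewicz inequality, the penalty removed by a restoration pays for the increase in $f$ that it causes.

### 3.3 Complexity Analysis

**Lemma 3.2.** Let $\kappa<\infty$, $\delta\in(0,1]$, $W_\delta=\kappa\delta^{-(q-2)/(q-1)}$ and $\|c(z)\|\le2$. Then $\mathrm{Restore}(z,\delta)$ uses $\tilde O(W_\delta\delta^{-2})$ calls and returns $z'$ with $\|c(z')\|\le\delta$. If $z'\ne z$, then
$$
\|c(z)\|\ge\delta/2,\qquad\|c(z')\|\le\delta/4,\qquad\|z'-z\|\le160\,W_\delta\|c(z)\|.
$$

**Theorem 3.1 (Main upper bound).** Let Assumptions 2.1–2.4 hold with $\kappa\in[1,\infty]$. Choose $\nu\asymp\ell^{1/p}$ and $K\asymp\ell^{-2}(\nu^{-2}+\delta^{-1})$. With probability at least $1-\beta$, Algorithm 1 returns an $(\epsilon,\delta)$-KKT point that admits a multiplier of norm $O(W)$, after
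$$
\tilde O\big(W^{3+2/p}\epsilon^{-4-2/p}+W^3\delta^{-1}\epsilon^{-4}\big)
$$
SFO calls.

**Remark 3.1 (Several followers).** For $\kappa=\infty$, the proof uses only the smoothness of $c$ and the estimators of $c$ and $A^\top w$. It therefore covers any fixed number of followers in a general-sum game. Take $c=(\nabla_{y_i}g_i)_i$ and apply Lemma 3.1 to each $g_i$.

Under the PL condition, the lower-level Hessian has a spectral gap on the solution set. A second algorithm, given in Appendix C, uses this gap to remove the second term.

**Theorem 3.2 (PL lower level).** Let Assumptions 2.1–2.4 hold with $q=2$, and treat $\kappa$ as a constant. For every $p$, with $\tilde O(\epsilon^{-4-2/p})$ calls and probability at least $1-\beta$, one can find an $(\epsilon,\epsilon)$-KKT point $(x,y)$. Moreover, there is an exact lower-level solution $\bar y$ with $\|\bar y-y\|\le\epsilon$ such that
$$
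\big\|\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^\dagger\,\nabla_yf\big\|\le(1+2\kappa L)\epsilon\quad\text{at }(x,\bar y). \tag{7}
$$

Under the assumptions of Chen et al. (2024), the vector in (7) is the hyper-gradient. So the acceleration of F²SA-$p$ extends to that setting with the original criterion.

**Proposition 3.1 (Fixed lower dimension).** If $d_y$ is treated as a constant, the guarantee of Theorem 3.1 can be met with $\tilde O(W^{3+2/p}\epsilon^{-4-2/p})$ calls.

## 4 An $\Omega(W^{3+2/p}\epsilon^{-4-2/p})$ Lower Bound

We allow all randomized algorithms. Each query, and the output, may be any measurable function of a random seed and the earlier answers.

**The construction.** The lower variable is scalar, and $g$ has curvature about $1/W$ near its minimizer. Multipliers therefore have size about $W$. We hide a chain of about $W/\epsilon^2$ directions in $x$. The next direction appears only in a term that oscillates in $y$ with wavelength about $(\epsilon/W)^{1/p}$. This term has gradient $O((\epsilon/W)^{1+1/p})$, which is easy to hide in noise. Two difficulties arise.

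First, the tolerance $\delta$ lets the algorithm choose the phase of the oscillation. A sinusoidal signal vanishes at some phase, and that would create a KKT point. We instead give each link two dimensions and let the force swing through the angle $j_0\sin\phi$, where $j_0$ is the first positive zero of the Bessel function $J_0$. This force has mean zero but never vanishes. The device comes from convex integration (Gromov, 1986; Borrelli et al., 2012).

Second, the chain has curvature $W$, so it must be carried by the lower-level solution. But the Łojasiewicz inequality keeps $g$ flat only over a distance of about $W\delta$. We therefore divide the chain into stages. Finishing a stage reveals one link of a second, smoother chain, which transfers the accumulated decrease to $f$ and resets the lower level.

**Theorem 4.1 (Lower bound).** Fix $p\ge1$ and an even $q\ge2$. There are $L,\epsilon_0,\gamma_*>0$, depending only on $p$ and $q$, with the following property. Let $\kappa\in[1,\infty]$, $\Delta\ge8$, $\sigma>0$, $\epsilon\le\epsilon_0$ and $\delta\in[\epsilon,1]$. Every randomized algorithm making at most
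$$
\gamma_*\,\Delta\,\sigma^2\,W^{3+2/p}\,\epsilon^{-4-2/p}
$$
calls fails, with probability at least $3/4$, to output an $(\epsilon,\delta)$-KKT point on some instance satisfying Assumptions 2.1–2.4. In this instance $d_y=1$, $g$ is convex in $y$, $c(z_0)=0$, and $\nabla f$ is noiseless. The dimension $d_x$ depends on the parameters.

The theorem places no bound on the multiplier and does not require the algorithm to output one.

**Comparison to other bilevel lower bounds.** Chains, random frames and Bernoulli revelation come from Carmon et al. (2020) and Arjevani et al. (2023). Pan and Yang (2026) and Wu et al. (2026) isolate a bounded frontier term and pass it through a sine. We adopt that separation, together with prefix gates and a simulation argument like those of Wu et al. Their instances are required to be hard only at the exact lower-level solution. The swinging force and the staged chain make ours hard on the whole set $\|c\|\le\delta$, and yield the factor $W^{3+2/p}$.

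## 5 Conclusions and Future Works

High-order smoothness in the lower variable accelerates stochastic bilevel optimization without any convexity. The PL condition preserves the strongly convex rate. Flatter minima increase the exponent, and in the matched range convex lower levels are as hard as arbitrary ones.

Besides the second term of (4), two questions remain. One is the complexity for $\delta\ll\epsilon$. The other is the cost of also requiring second-order stationarity from an unstructured lower level.

## References

- R. Andreani, G. Haeser, J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 2011.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- V. Borrelli, S. Jabrane, F. Lazarus, B. Thibert. Flat tori in three-dimensional space and convex integration. *PNAS*, 2012.
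- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization. *COLT*, 2024.
- L. Chen, J. Li, E. M. Chayti, J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. *ICLR*, 2026.
- D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026a.
- Z. Gu, Q. Wu, J. Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211, 2026b.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
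- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.
- R. Liu, Y. Liu, W. Yao, S. Zeng, J. Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. *ICML*, 2023.
- Z. Lu, S. Mei. First-order penalty methods for bilevel optimization. *SIAM J. Optim.*, 2024.
- J. M. Martínez, E. A. Pilotta. Inexact-restoration algorithm for constrained optimization. *J. Optim. Theory Appl.*, 2000.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex–concave min–max optimization. *Optim. Methods Softw.*, 2022.
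- W. Wu et al. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
- Q. Xiao, S. Lu, T. Chen. An alternating optimization method for bilevel problems under the Polyak–Łojasiewicz condition. *NeurIPS*, 2023.
- H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

## A Proof of Lemma 3.2

The bounds on $\|c(z)\|$ and $\|c(z')\|$ follow from the two thresholds and the accuracy $\delta/32$.

Let $\Gamma=g(x,y)-\min g(x,\cdot)$. Whenever a step is taken, $\|\hat c\|>\delta/8$. Thus $\|\hat c-c\|\le\|\hat c\|/4$ and $\|c\|\ge\delta/16$. Assumption 2.4 and smoothness give
$$
\Gamma\le16W_\delta\|c\|^2\le25W_\delta\|\hat c\|^2,\qquad \Gamma^+\le\Gamma-\frac{\|\hat c\|^2}{4L}.
$$
Consequently,
$$
\sqrt\Gamma-\sqrt{\Gamma^+}\ge\frac{\Gamma-\Gamma^+}{2\sqrt\Gamma}\ge\frac{\|y^+-y\|}{40\sqrt{W_\delta}}.
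$$
Summing, and using $\sqrt\Gamma\le4\sqrt{W_\delta}\|c(z)\|$ at the first step, bounds the displacement.

The same inequalities give $\Gamma^+\le(1-1/(100LW_\delta))\Gamma$. A step is possible only when $\Gamma\ge\delta^2/(256L)$. So there are $\tilde O(W_\delta)$ steps, each costing $\tilde O(\delta^{-2})$ calls. ∎

## B Proof of Theorem 3.1

**Inner loop.** For $\|w\|\le R$, the function $f+\langle w,c\rangle$ has a $\Lambda$-Lipschitz gradient. Hence $\mathcal L_t$ is $\Lambda$-strongly convex in $z$ and $\rho^{-1}$-strongly concave in $w$. Let $(\hat z,\hat w)$ be the saddle point of (6), and put
$$
\mathcal E_k=\mathbb E\big[\Lambda\|z^k-\hat z\|^2+\rho^{-1}\|w^k-\hat w\|^2\big].
$$

The saddle point is a fixed point of the exact projected update. Subtract that identity from the stochastic update. Nonexpansiveness of the projections and strong monotonicity of $(\nabla_z\mathcal L_t,-\nabla_w\mathcal L_t)$ give
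$$
\mathcal E_{k+1}\le\Big(1-\frac2{k+1}\Big)\mathcal E_k+\frac{4e_0\ell}{k+1}+\frac{B_z/\Lambda+\rho B_w}{(k+1)^2}. \tag{8}
$$
Here $e_0=O(W\nu^p)$ bounds the bias of $\mathcal D$, and we used $\|z^k-\hat z\|\le2\ell$. The numbers $B_z$ and $B_w$ bound the mean squared differences between the stochastic partial gradients and the exact ones at the saddle point.

On the domain of (6), the exact partial gradients vary by at most $6\Lambda\ell+2LR=O(W)$ in $z$, and by at most $2L\ell+2R/\rho=O(1)$ in $w$. Lemma 3.1 therefore gives $B_z=O(W^2\nu^{-2})$ and $B_w=O(1)$.

Multiply (8) by $k(k+1)$ and sum over $k$:
$$
\mathcal E_{K+1}\le2e_0\ell+O\big(W(\nu^{-2}+\delta^{-1})/K\big).
$$
Since $\Lambda\asymp W$, suitable constants in $\nu$ and $K$ make this at most $\Lambda(\ell/48)^2$. Boosting gives $\|z^+-\hat z\|\le\ell/8$.

**Outer loop.** Define
$$
P(z)=f(z)+\max_{\|w\|\le R}\Big\{\langle w,c(z)\rangle-\frac{\|w\|^2}{2\rho}\Big\},\qquad
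\bar P(z)=\min_{\|d\|\le\ell}\big\{P(z+d)+\Lambda\|d\|^2\big\}.
$$
By (5),
$$
\max\{0,\ R\|c\|-R\delta/32\}\le P-f\le R\|c\|,\qquad L\ell\le\delta/32. \tag{9}
$$

If the algorithm stops, then $\|\hat z-z_t\|\le5\ell/8$, so $\hat z$ is interior to the ball. Thus
$$
\nabla f(\hat z)+A(\hat z)^\top\hat w=2\Lambda(z_t-\hat z).
$$
It follows that $\|\nabla f(z_t)+A(z_t)^\top\hat w\|\le3\Lambda\ell=\epsilon$.

Otherwise $\|\hat z-z_t\|\ge3\ell/8$, and
$$
\bar P(z^+)\le P(\hat z)+\frac{\Lambda\ell^2}{64}=\bar P(z_t)-\Lambda\|\hat z-z_t\|^2+\frac{\Lambda\ell^2}{64}\le\bar P(z_t)-\frac{\Lambda\ell^2}8. \tag{10}
$$

**Feasibility.** Suppose first that $W<1/\delta$, so $W=W_\delta$. Lemma 3.2 keeps $\|c(z_t)\|\le\delta$. If a restoration moves $z$ to $z'$, then only $y$ changes. For every $\|d\|\le\ell$, Lemma 3.2 and (9) give
$$
\begin{aligned}
P(z'+d)-P(z+d)&\le160LW\|c(z)\|+R\Big(\|c(z')\|-\|c(z)\|+\frac{3\delta}{32}\Big)\\
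&\le(160LW-R/4)\,\|c(z)\|\le0.
\end{aligned}
$$
So restoration never increases $\bar P$.

Suppose next that $W=1/\delta$. By (9) and (10),
$$
\inf f+R\big(\|c(z_t)\|-\delta/16\big)\le\bar P(z_t)\le f(z_0)+R\delta/4.
$$
Since $R\ge4\Delta/\delta$, this again gives $\|c(z_t)\|\le\delta$.

**Total complexity.** Because $W\delta\le1$, we have $\bar P(z_0)-\inf\bar P\le\Delta+R\delta/4=O(1)$. By (10), there are $O(W/\epsilon^2)$ outer iterations. Each costs $\tilde O(K+W\delta^{-2})=\tilde O(K)$ calls, where
$$
K\asymp(W/\epsilon)^2\big((W/\epsilon)^{2/p}+\delta^{-1}\big).
$$
Multiplying the two counts proves the theorem. ∎

## C Proof of Theorem 3.2

In this appendix constants may depend on $\kappa$, and we may assume that $\epsilon$ is small.

**Geometry of the solution set.** The PL condition implies that $y$ is within $2\kappa\|c(x,y)\|$ of a minimizer of $g(x,\cdot)$ (Karimi et al., 2016). At a point $\bar z=(x,\bar y)$ with $c(\bar z)=0$, write $A(\bar z)=[J,H]$. Then
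$$
\operatorname{spec}H\subseteq\{0\}\cup[1/(2\kappa),L],\qquad\operatorname{range}J\subseteq\operatorname{range}H. \tag{11}
$$

For the first claim, note that $H\succeq0$. Expanding the PL inequality at $\bar y$ gives $v^\top Hv\le2\kappa\|Hv\|^2$ for all $v$.

For the second, the error bound gives a minimizer $y_t$ of $g(x+tu,\cdot)$ with $\|y_t-\bar y\|=O(t)$. Hence $tJu+H(y_t-\bar y)=O(t^2)$. Divide by $t$ and let $t\to0$.

**The algorithm.** For a sufficiently small constant $\gamma$, set
$$
\eta=\frac1{2600\kappa L},\qquad K=\lceil4\kappa L\log(L/\epsilon)\rceil,\qquad\ell=\frac{\eta\epsilon}{64LK},\qquad\zeta=\frac{\gamma\ell}{K^2}.
$$
Repeat the following steps.

1. Set $z\leftarrow\mathrm{Restore}(z,\zeta)$.
2. Estimate $\hat r^0\approx\nabla f(z)$. For $k<K$, compute $\hat r^{k+1}\approx\hat r^k-L^{-1}A(z)^\top\hat r^k_y$. Each estimate has accuracy $\zeta$. Put $\hat r=\hat r^K$.
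3. If $\|\hat r\|\le\epsilon/2$, return $z$. Otherwise set $z\leftarrow z+d$, where
$$
s=\|(\eta\hat r_x,\hat r_y)\|,\qquad d=-\frac{\ell}{s}\,(\eta^2\hat r_x,\hat r_y).
$$

**Accuracy of the residual.** After step 1, choose $\bar z=(x,\bar y)$ with $c(\bar z)=0$ and $\|\bar z-z\|\le2\kappa\zeta$. Let $r^k$ be the exact recursion at $\bar z$, and put $r=r^K$.

We have $r^k_y=(I-H/L)^k\nabla_yf(\bar z)$, whose norm is at most $L$. With $w=-L^{-1}\sum_{k<K}r^k_y$, it follows from (11) that
$$
r=\nabla f(\bar z)+A(\bar z)^\top w,\qquad\|w\|\le K,\qquad\|Hr_y\|\le L^2e^{-K/(2\kappa L)}\le\epsilon^2.
$$

The matrix $I-H/L$ is nonexpansive. By induction, $\|\hat r^k_y\|\le2L$, the error in the $y$ component is $O((k+1)\zeta)$, and the error in the $x$ component is $O((k+1)^2\zeta)$. Therefore $\|\hat r-r\|=O(\gamma\ell)$.

**Descent.** If a step is taken, then $s\ge\eta\epsilon/2$, $\|d\|\le\ell$ and $\|d_x\|\le\eta\ell$. Taylor expansion at $\bar z$ gives
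$$
\|c(z+d)\|\le L\eta\ell+\frac\ell s\big(\epsilon^2+O(\gamma\ell)\big)+L\ell^2+2\kappa L\zeta\le2L\eta\ell.
$$
By Lemma 3.2, the next exact feasible point is $\bar z^+=\bar z+d+(0,e)$, where
$$
\|e\|\le320\kappa L\eta\ell+4\kappa\zeta\le\ell/4.
$$

The function $f+\langle w,c\rangle$ equals $f$ at both $\bar z$ and $\bar z^+$. Its gradient is $L(1+K)$-Lipschitz. Using $\langle\hat r,d\rangle=-\ell s$ and $\|\hat r_y\|\le s$, we obtain
$$
f(\bar z^+)-f(\bar z)\le-\tfrac34\ell s+O(\gamma\ell^2)+2L(1+K)\ell^2\le-\tfrac12\ell s.
$$
The first exact feasible point has value at most $f(z_0)+O(1)$. So there are $\tilde O(\epsilon^{-2})$ iterations. By Lemmas 3.1 and 3.2, each costs $\tilde O(\epsilon^{-2-2/p})$ calls.

**The output.** At termination, $\|r\|\le\epsilon/2+O(\gamma\ell)$. Replacing $\bar z$ by $z$ changes the residual by $O(K\zeta)$, so $z$ is an $(\epsilon,\epsilon)$-KKT point.

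By (11), $J^\top H^\dagger H=J^\top$. Hence at $\bar z$,
$$
\nabla_xf-J^\top H^\dagger\nabla_yf=r_x-J^\top H^\dagger r_y.
$$
Since $\|J^\top H^\dagger\|\le2\kappa L$, this proves (7). ∎

## D Proof of Proposition 3.1

Use the parameters (5), and replace steps 1 and 2 of Algorithm 1 as follows. Estimate $\nabla f(z_t)$ and all $d_y$ rows of $A(z_t)$, so that
$$
\|\hat a-\nabla f\|+R\|\hat A-A\|\le\epsilon/8.
$$
By Lemma 3.1, this costs $\tilde O((W/\epsilon)^{2+2/p})$ calls. Let $r$ be the shortest vector of the form $\hat a+\hat A^\top w$ with $\|w\|\le R$. Return $z_t$ if $\|r\|\le7\epsilon/8$.

Otherwise set $d=-r/\|r\|$ and $z^+=z_t+\ell d$. The optimality condition for $w$ gives $\langle\hat a,d\rangle+R\|\hat Ad\|=-\|r\|$. Hence $f+R\|c\|$ decreases by at least
$$
\tfrac34\epsilon\ell-\tfrac12\Lambda\ell^2\ge\tfrac12\epsilon\ell.
$$

By Lemma 3.2, restoration does not increase this potential and keeps $\|c\|\le\delta$. When $W=1/\delta$, monotonicity of the potential gives $\|c\|\le\Delta/R+\delta/4\le\delta$. In both cases there are $O(W/\epsilon^2)$ iterations. ∎

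## E Proof of Theorem 4.1

Symbols introduced here are local to this appendix.

### E.1 Building blocks

Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ on $(0,1)$. Fix a smooth $b\ge0$ that is supported in $[-5,4]$, is nondecreasing on $(-\infty,3]$, and satisfies $b(t)=t+4$ on $[-3,3]$.

For a vector $t$ of any length, define the staircase and the gates
$$
S(t)=\sum_j\theta\Big(\frac{t_j-2}4\Big),\qquad\chi_j(t)=1-\theta\Big(\sum_{i<j}\theta(5-t_i)^2\Big).
$$
Then $\chi_j=1$ if $t_i\ge5$ for all $i<j$, and $\chi_j=0$ if $t_i\le4$ for some $i<j$.

**Lemma E.1.** The first two derivatives of $\chi_j$ are bounded by absolute constants. Suppose that each smooth function $e_j$ vanishes wherever $t_j\ge4$. Then at every point, all but at most one of the products $\chi_je_j$ vanish together with all their derivatives.

*Proof.* Put $\Sigma=\sum_{i<j}\theta(5-t_i)^2$. Then $\|\nabla\Sigma\|^2=O(\Sigma)$, and $\nabla^2\Sigma$ is diagonal and bounded. The derivatives of $\chi_j$ vanish unless $\Sigma<1$. This proves the first claim. For the second, only the first index with $t_j<4$ can contribute. ∎

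For $a\in\mathbb R^2$ and $\phi\in\mathbb R$, define
$$
\vartheta=j_0\sin\phi\cdot\theta(2-\|a\|),\qquad B(a,\phi)=b(a_1\cos\vartheta+a_2\sin\vartheta).
$$
A bar will denote the mean over one period in $\phi$.

**Lemma E.2.** Each derivative of $B$ is bounded. Moreover:

1. $B(a,\phi)=b(a_1)$ when $\|a\|\ge2$.
2. $\|\nabla_aB\|\ge\gamma_1$ when $\|a\|\le2$, for an absolute constant $\gamma_1>0$.
3. $\bar B(a)=4$ when $\|a\|\le1$.

*Proof.* Item 1 is immediate. Together with periodicity, it gives the derivative bounds.

On $\|a\|\le2$, the function $B-4$ is the first coordinate of a map that rotates each circle about the origin by an angle depending on its radius. That map has Jacobian determinant one. So $\nabla_aB\ne0$, and compactness gives item 2.

For item 3, the mean of $\cos(j_0\sin\phi)$ is $J_0(j_0)=0$, and $\sin(j_0\sin\phi)$ is odd in $\phi$. ∎

### E.2 The staged chain

Fix integers $m,n\ge1$ and a large dimension $d$. Let $V\in\mathbb R^{d\times n}$ have orthonormal columns. For each $k\le n$, let $U_k=[U_{k,1},\dots,U_{k,2m}]\in\mathbb R^{d\times4m}$ have orthonormal columns, grouped in blocks of two.

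For $u,v\in\mathbb R^d$, write
$$
\tau=V^\top v,\qquad a_{k,j}=U_{k,j}^\top u,\qquad t_{k,j}=(a_{k,j})_1,\qquad t_k=(t_{k,j})_{j\le2m}.
$$

The absolute constants $M_1,M_2,M_3,M_4$ will be chosen large, in this order. Set
$$
R_u=M_2^2\sqrt m,\qquad R_v=M_4\sqrt n,\qquad\gamma_2=\frac{\theta(3/4)}{20e},\qquad E(s)=e^{-s}\theta(2-s).
$$
Note that $-E'\ge E\ge0$, with $-E'=E$ on $[0,1]$. Define
$$
G_k=\theta(4-\tau_k)\Big[M_2^3m+M_1S(t_k)+\sum_{j=1}^{2m}\chi_j(t_k)B(a_{k,j},\phi)\Big]+b(\tau_k)\sum_{j>m}\theta\Big(\frac{t_{k,j}-2}4\Big),
$$
$$
Q(u,v,\phi)=\frac1m\,E\Big(\frac{\|u\|^2}{R_u^2}\Big)\,\theta\Big(2-\frac{\|v\|}{R_v}\Big)\sum_{k=1}^n\chi_k(\tau)\,G_k,
$$
$$
F(u,v)=\frac{\|u\|^2}{2M_2m^{3/2}}+\frac{\gamma_2}2\|v\|^2-M_3\,\theta\Big(2-\frac{\|v\|}{R_v}\Big)S(\tau).
$$
Finally, let $\tilde Q=\int_0^\phi(Q-\bar Q)\,d\phi'$. This function is periodic in $\phi$.

**Lemma E.3.** For $i+j\le2$ and each fixed $e\ge0$, uniformly in $m,n,d$,
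$$
\|\partial_u^i\partial_v^jQ\|=O(m^{-i/2}),\qquad\|\partial_u^i\partial_v^j\partial_\phi^e\tilde Q\|=O(1/m).
$$
These constants do not depend on $M_3$ or $M_4$. Also $\|\nabla_v^2F\|=O(1)$, $F(0)=0$ and $F\ge-M_3n$.

*Proof.* A staircase of length $2m$ has value $O(m)$, gradient $O(\sqrt m)$ and Hessian $O(1)$. The $i$th derivative of the cutoff in $u$ is $O(m^{-i/2})$. The derivatives of the cutoff in $v$ are bounded. By Lemma E.1, each gated sum has at most one contributing term. The product rule gives the bound on $Q$.

In $\tilde Q$, all terms independent of $\phi$ disappear. The function $B$ is replaced by $\int_0^\phi(B-\bar B)\,d\phi'$, which is smooth, periodic and supported in $\|a\|\le2$. At most one term of size $O(1/m)$ remains.

The claims about $F$ follow from the staircase bounds and $R_v\ge\sqrt n$. ∎

**Lemma E.4 (No stationary phase).** There is an absolute constant $\gamma_0>0$ with the following property. Suppose that $\|v\|\ge R_v$ or $\tau_n<5$. Then for every $\phi$ and every $\lambda\in[1/5,3]$, the function $\Phi=F-\lambda Q$ satisfies
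$$
\max\{m\|\nabla_u\Phi\|,\ \|\nabla_v\Phi\|\}\ge\gamma_0.
$$

*Proof.* Suppose $\|v\|\ge R_v$. The quadratic term contributes at least $\gamma_2M_4\sqrt n$ to $\|\nabla_v\Phi\|$. The other terms contribute $O(\sqrt n)$, with a constant independent of $M_4$. A large $M_4$ settles this case.

Now let $\|v\|<R_v$, and let $k$ be the first index with $\tau_k<5$. Write $\partial_k$ for the derivative along the $k$th column of $V$. If $\tau_k\ge3$, then for large $M_3$,
$$
\partial_k\Phi\le5\gamma_2-\frac{M_3}4\min_{[1/4,3/4]}\theta'+3\|\nabla_vQ\|\le-1.
$$

It remains to treat $\tau_k<3$. Locally, as a function of $u$ and $\tau_k$, we then have $Q=EG_k/m$ and $\theta(4-\tau_k)=1$. For large $M_2$,
$$
M_2^3m\le G_k\le2M_2^3m,\qquad\|\nabla_uG_k\|\le M_2\sqrt m.
$$
Moreover,
$$
m\nabla_u\Phi=\frac u{M_2\sqrt m}-\lambda E'\,\frac{2G_k}{R_u^2}\,u-\lambda E\,\nabla_uG_k. \tag{12}
$$

*Case 1: $\|u\|>R_u$.* The radial component of (12) is at least
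$$
M_2+\lambda E\,(2M_2\sqrt m-M_2\sqrt m)\ge1.
$$

*Case 2: $\|u\|\le R_u$, and $t_{k,j}\ge5$ for all $j$.* Here $\lambda E\ge1/(5e)$, so
$$
\partial_k\Phi\le\gamma_2\tau_k-4\gamma_2b'(\tau_k).
$$
If $\tau_k\le-3$, this is at most $-3\gamma_2$. Otherwise $b'(\tau_k)=1$, and it is at most $-\gamma_2$.

*Case 3: $\|u\|\le R_u$, and $j$ is the first index with $t_{k,j}<5$.* Put $a=a_{k,j}$. The projection of (12) onto the plane $U_{k,j}$ is
$$
\lambda E\,(\varrho a-\nabla_aG_k),\qquad\text{where }\varrho\in[2/M_2,\,18/M_2].
$$
It suffices to bound the vector in parentheses away from zero. There are three possibilities.

- If $a_1\in[3,5)$, the staircase dominates the gated sum. For large $M_1$ we have $\partial_{a_1}G_k\ge2$, while $\varrho a_1\le1$ for large $M_2$.
- If $\|a\|\le2$, then $\nabla_aG_k=\nabla_aB$. The norm is at least $\gamma_1-2\varrho\ge\gamma_1/2$ for large $M_2$.
- If $\|a\|>2$ and $a_1<3$, the first component is at most $\varrho a_1-b'(a_1)$. This is at most $-3\varrho$ when $a_1\le-3$, and at most $3\varrho-1\le-1/2$ otherwise. ∎

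### E.3 The bilevel instance

We first choose a small constant $\gamma$, and then a small $\epsilon_0$. Both depend only on $p$ and $q$. Set
$$
\mu=\frac1{\gamma W},\qquad\ell=\frac{2\mu\epsilon}{\gamma_0},\qquad r=\ell^{1/p},\qquad m=\Big\lceil\frac\delta{\ell^2}\Big\rceil,
$$
$$
\delta_1=m\ell^2,\qquad D=\frac{\delta_1}\mu,\qquad n=\Big\lfloor\frac\Delta{2M_3D}\Big\rfloor.
$$
Since $1\le W\le1/\delta$ and $\epsilon\le\delta$, these choices ensure
$$
\ell\le r\le1,\qquad\delta\le\delta_1\le2\delta,\qquad\gamma\epsilon\le D\le2\gamma,\qquad n\ge1,
$$
$$
\mu^2m\ge1,\qquad\sqrt D\ge\max\{\ell,\ell/\mu\}. \tag{13}
$$

Write $x=(\ell u,\sqrt D\,v)$ and $\psi(y)=y\,\theta(2-|y|)$. Define
$$
f(x,y)=DF(u,v)-\psi(y),
$$
$$
g(x,y)=\frac\mu2y^2+\omega(y)-\delta_1\psi(y)\bar Q(u,v)-\tilde g(x,y),\qquad\tilde g=\delta_1r\,\tilde Q(u,v,y/r).
$$
Here $\omega(0)=\omega'(0)=0$, and
$$
\omega''(y)=\frac4\kappa\cdot\frac{(4y/\kappa)^{q-2}}{1+(4y/\kappa)^{q-2}}\quad\text{if }\kappa<\infty,\qquad\omega''(y)=\theta(|y|-1)\quad\text{if }\kappa=\infty.
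$$

**Smoothness.** The two diagonal blocks of $\nabla_x^2f$ have norms $1/(M_2\mu\sqrt m)\le1$ and $O(1)$. Each derivative of $\psi$ and of $\omega''$ is bounded, and $\mu\le1/\gamma$. For $i\le2$, Lemma E.3 and (13) give
$$
\|\partial_x^i(\delta_1\bar Q)\|=O(\delta_1^{1-i/2})=O(1),\qquad\|\partial_x^i\partial_y^e\tilde g\|=O(\ell^{2-i}r^{1-e}). \tag{14}
$$

Assumption 2.3 requires bounds for $i+e=2$ and for
$$
(i,e)\in\{(2,1),\,(1,2),\,(0,3),\,(1,p+1),\,(0,p+2)\}.
$$
All of these are $O(1)$, because $\ell=r^p\le r\le1$. So Assumption 2.3 holds with $L=L(p,q)$.

**Convexity and the Łojasiewicz inequality.** For an absolute constant $C$,
$$
|g_{yy}-\mu-\omega''|\le C(\delta_1+\ell^2/r)\le C\mu(D+2\epsilon/\gamma_0)\le\mu/2. \tag{15}
$$
Thus $g$ is convex in $y$, with a unique minimizer $y^*$.

Let $\kappa<\infty$, and write $|y-y^*|=\kappa h$. On at least half of the interval between $y$ and $y^*$, we have $|4y'/\kappa|\ge h$. Integrating $g_{yy}\ge\omega''$ gives $|g_y|\ge\min\{h^{q-1},h\}$. Convexity gives $g(x,y)-g(x,y^*)\le\kappa h|g_y|$. Together these prove Assumption 2.4.

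**The initial point.** Let $z_0=(0,y_0)$, where $y_0$ minimizes $g(0,\cdot)$. This point does not depend on the frames. It satisfies $c(z_0)=0$ and
$$
f(z_0)-\inf f\le4+M_3Dn\le\Delta.
$$

**Location of the KKT points.** We claim that
$$
\text{every }(\epsilon,\delta)\text{-KKT point has }\|v\|<R_v\text{ and }\tau_n\ge5. \tag{16}
$$

We have $|g_y(x,0)|=\delta_1|Q(u,v,0)|\le C\delta$. By (15), the condition $|g_y|\le\delta$ therefore forces $|y|\le C'\gamma W\delta\le1$, where $C'$ is absolute.

On this range $\omega''=0$ if $\kappa=\infty$. Otherwise, by (3),
$$
\frac{\omega''(y)}\mu\le(C')^{q-2}(4\gamma)^{q-1}\,\frac{W^{q-1}\delta^{q-2}}{\kappa^{q-1}}\le1.
$$
Hence $g_{yy}\in[\mu/2,\,5\mu/2]$.

Let $w$ be any multiplier for the point. The $y$ component of the residual gives $|wg_{yy}-1|\le1/2$, so $\lambda:=\mu w$ lies in $[1/5,3]$. Since $\psi'(y)=1$, the $x$ component is exactly
$$
D\,\nabla_x(F-\lambda Q),\qquad\text{at }\phi=y/r.
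$$
If the conclusion of (16) failed, Lemma E.4 and (13) would bound its norm below by
$$
\gamma_0\min\Big\{\frac D{m\ell},\ \sqrt D\Big\}=\frac{\gamma_0\ell}\mu=2\epsilon.
$$
This is a contradiction, so (16) holds.

**The oracle.** By (14), $\|\nabla\tilde g\|\le C\ell r$ everywhere. Let $\varpi=\min\{1,(C\ell r/\sigma)^2\}$. Each call draws $Z\sim\mathrm{Bernoulli}(\varpi)$ and returns
$$
\hat\nabla f=\nabla f,\qquad\hat\nabla g=\nabla(g+\tilde g)-\frac Z\varpi\,\nabla\tilde g.
$$
This satisfies Assumption 2.1.

### E.4 Hiding the frames

Draw $V,U_1,\dots,U_n$ independently and uniformly.

For $s=(k-1)m+j<nm$ with $0\le j<m$, define the *$s$-truncation* as follows. Keep the first $k-1$ columns of $V$, the frames $U_1,\dots,U_{k-1}$, and the blocks $U_{k,1},\dots,U_{k,j}$. Replace every other column by zero. For $s\ge nm$, keep all columns.

Call a point *$s$-typical* if both of the following hold:

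- Either $\|v\|>2R_v$, or $|\langle e,v\rangle|<1/2$ for every deleted column $e$ of $V$.
- Either $\|u\|>2R_u$, or $|\langle e,u\rangle|<1/2$ for every deleted column $e$ of the frames $U_i$.

**Lemma E.5.** Near an $s$-typical point, $F$ and $\bar Q$ equal their $s$-truncations, and $\tilde Q$ equals its $(s+1)$-truncation.

*Proof.* Assume $s<nm$, since otherwise there is nothing to prove. If $\|v\|>2R_v$, none of these functions depends locally on a frame.

Otherwise $|\tau_i|<1/2$ for $i\ge k$. These coordinates do not affect $S(\tau)$, which proves the claim for $F$. Also $\chi_i(\tau)=0$ for $i>k$. The terms with $i<k$, and the gate $\chi_k$, use only retained columns. So only $G_k$ needs attention.

If $\|u\|>2R_u$, then $Q$ vanishes locally. Otherwise $\|a_{k,i}\|<1$ for all $i>j$. These blocks do not affect $S(t_k)$. Since $j<m$, the last sum in $G_k$ vanishes. Also $\theta(4-\tau_k)=1$, and $\chi_i(t_k)=0$ for $i>j+1$.

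The only remaining dependence on a deleted column is through $B(a_{k,j+1},\phi)$. Its mean is the constant $4$ by Lemma E.2. Its block is retained in the $(s+1)$-truncation. ∎

*Proof of Theorem 4.1.* Consider an algorithm making $N\le nm/(8\varpi)$ calls. Condition on its seed and on $Z_1,\dots,Z_N$. Put $s_i=Z_1+\dots+Z_i$, with $s_0=0$.

Define a simulated run in which call $i$ is answered with the $s_{i-1}$-truncations of $F$ and $\bar Q$, and the $s_i$-truncation of $\tilde Q$. Treat the output as query $N+1$. In this run, query $i$ depends only on the columns retained in the $s_{i-1}$-truncation.

Given those columns, each deleted column $e$ is uniform on the unit sphere of a subspace of dimension at least $d-4m-n$. Thus, for any vector $\xi$ that they determine,
$$
\Pr\big(|\langle e,\xi\rangle|\ge1/2\big)\le\frac{4\|\xi\|^2}{d-4m-n}.
$$
Only vectors with $\|\xi\|\le2\max\{R_u,R_v\}$ matter. Take a union bound over the $N+1$ queries and the $n(4m+1)$ columns. For large $d$, with probability at least $7/8$, every query $i$ is $s_{i-1}$-typical.

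On this event, Lemma E.5 and induction show that the real and simulated runs coincide. Indeed, $\tilde Q$ enters an answer only when $Z_i=1$, and then $s_i=s_{i-1}+1$.

By Markov's inequality, $s_N<nm$ with probability at least $7/8$. In that case the last column of $V$ is still deleted. Hence, with probability at least $3/4$, the output has $\|v\|>2R_v$ or $\tau_n<1/2$. By (16), it is not an $(\epsilon,\delta)$-KKT point. Averaging over the frames gives one fixed instance with this failure probability.

Finally, with constants depending only on $p$ and $q$,
$$
\frac{nm}\varpi\gtrsim\frac{\Delta\mu}{\ell^2}\cdot\frac{\sigma^2}{\ell^{2+2/p}}\asymp\Delta\,\sigma^2\,W^{3+2/p}\,\epsilon^{-4-2/p}.\qquad∎
$$
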